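# A one-exchange proof that minimax regret on a budget retains a maximal act

Claude

*Autonomous unpublished manuscript*

**Abstract.** When uncertainty is described by a set of probabilities, there may be more maximal acts than a decision maker can inspect. Nakharutai, Destercke and Troffaes proposed keeping at most $k$ acts, chosen to minimise a worst-case regret, and showed that one of them is always maximal. Their proof combines the analysis of a sorting algorithm with a counting argument. We prove the same theorem directly from the definitions, by exchanging a single act.

**Keywords:** Imprecise probabilities · Maximality · Minimax regret.

## 1 Introduction

Maximality is a standard decision criterion for imprecise probabilities [4,6]. It rejects an act when another act has higher expected utility under every probability considered, and it offers no control over how many acts survive. Nakharutai, Destercke and Troffaes [1] therefore introduced budgeted rules, which return at most $k$ acts. Their main theorem [1, Theorem 2] shows that a set chosen by their minimax regret criterion contains a maximal act.

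The only earlier proof we know is the one in [1], repeated in the journal version [2, Theorem 2]. It uses an algorithm for the optimal set to express the optimal value through the $k$th largest regret of each act. It then counts the acts whose regret reaches this value, in order to find a suitable act outside the optimal set.

We show that both steps can be dropped: if the act that attains the regret of a set is dominated, exchanging it for an act that dominates it gives a better set. Replacing a dominated option is an old idea, and for $k=1$ it is the familiar reason why a minimax regret choice is not strictly dominated. Related reductions of sets of alternatives are studied in [3], in connection with the setwise regret used in preference elicitation [5]. The point specific to the criterion of [1] is that regret is measured against the *rejected* acts, so an exchange also changes the competitors. This is harmless, because the only new competitor is the removed act, whose regret against itself was zero.

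Section 2 fixes notation. Section 3 recalls the rule, illustrates the exchange, and proves the theorem and its corollaries. Section 4 compares the two proofs. No result of [1] or [2] is used in our arguments.

## 2 Preliminaries and definitions

Let $\mathcal{X}$ be a finite set of states and $\mathcal{P}$ a credal set, that is, a non-empty closed convex set of probability mass functions on $\mathcal{X}$. Acts are real-valued functions on $\mathcal{X}$. Writing $\mathbb{E}_p$ for expectation under $p$, put

$$\underline{\mathbb{E}}(f) := \inf_{p\in\mathcal{P}}\mathbb{E}_p(f), \qquad \overline{\mathbb{E}}(f) := \sup_{p\in\mathcal{P}}\mathbb{E}_p(f) = -\underline{\mathbb{E}}(-f).$$

Throughout, $A$ is a finite non-empty set of acts and $k\geq 1$ is an integer. An act $b$ *dominates* $a$, written $b\succ a$, if $\underline{\mathbb{E}}(b-a)>0$. The set of *maximal* acts is

$$D_M(A) := \{a\in A : \text{no } b\in A \text{ satisfies } b\succ a\}.$$

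It is non-empty, since for any fixed $p\in\mathcal{P}$ an act maximising $\mathbb{E}_p$ over $A$ is undominated.

A *decision rule* $D$ assigns to each $A$ a non-empty subset $D(A)\subseteq A$. The following two notions come from [1].

**Definition 1.** *A rule $D$ is* weakly consistent *with $D_M$ if $D(A)\cap D_M(A)\neq\emptyset$ for every $A$. It is* strongly consistent *with $D_M$ if $D(A)\subseteq D_M(A)$ for every $A$.*

## 3 The minimax regret rule

### 3.1 Definition

Suppose that we retain a non-empty set $S\subseteq A$ and choose an act $a\in S$, after which an opponent chooses a rejected act $c$. The resulting minimax regret is

$$mML(S,A) := \min_{a\in S}\ \max_{c\in A\setminus S}\overline{\mathbb{E}}(c-a), \tag{1}$$

where a maximum over the empty set is $-\infty$.

Let $S_k^*(A)$ be any minimiser of (1) among the non-empty subsets of $A$ with at most $k$ elements. Ties may be broken arbitrarily. This includes every minimiser among the subsets with exactly $k$ elements, because enlarging $S$ widens the minimum and narrows the maximum in (1). The budgeted rule of [1] is

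$$D^k_{mML}(A) := \begin{cases} D_M(A) & \text{if } mML(S_k^*(A),A)<0,\\ S_k^*(A) & \text{otherwise.}\end{cases}$$

### 3.2 Example

The following example shows the exchange at work. The proof does not depend on it.

*Example 1.* Take two states and let $\mathcal{P}$ contain all probability mass functions, so that $\overline{\mathbb{E}}(f)=\max f$. Let $A$ consist of

$$a_1=(6,0),\qquad a_2=(0,5),\qquad a_3=(2,2),\qquad a_4=(3,3).$$

For $S=\{a_1,a_3\}$ we find

$$mML(S,A)=\min\{\max\{5,3\},\ \max\{3,1\}\}=3.$$

The minimum is attained at $a_3$, which $a_4$ dominates with margin $\underline{\mathbb{E}}(a_4-a_3)=1$. Exchanging these two acts gives $T=\{a_1,a_4\}$, and the regret falls by that margin:

$$mML(T,A)=\min\{\max\{5,2\},\ \max\{2,-1\}\}=2.$$

### 3.3 Weak consistency of $S_k^*$ and $D^k_{mML}$

We now prove [1, Theorem 2]. The statement below also records which act is maximal, a fact that the original proof establishes too.

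**Theorem 1.** *Let $S=S_k^*(A)$ and $r=mML(S,A)$. If $r\geq 0$, then every $a\in S$ attaining the minimum in (1) is maximal. In particular, $S_k^*(A)\cap D_M(A)\neq\emptyset$.*

*Proof.* Suppose that $\varepsilon:=\underline{\mathbb{E}}(b-a)>0$ for some $b\in A$, and let $T:=(S\setminus\{a\})\cup\{b\}$.

Every $c\in A\setminus T$ satisfies $\overline{\mathbb{E}}(c-a)\leq r$: either $c\notin S$ and this holds by the choice of $a$, or $c=a$ and it reads $0\leq r$. Hence, for all such $c$ and all $p\in\mathcal{P}$,

$$\mathbb{E}_p(c-b)=\mathbb{E}_p(c-a)-\mathbb{E}_p(b-a)\leq r-\varepsilon. \tag{2}$$

Since $b\in T$, it follows that $mML(T,A)\leq r-\varepsilon<r$. As $|T|\leq k$, this contradicts the optimality of $S$. ∎

The consequences drawn in [1, Corollaries 2 and 3] follow at once. The first includes the unconditional form of the theorem stated in [2, Theorem 2].

**Corollary 1.** *For every $k\geq1$, both $S_k^*$ and $D^k_{mML}$ are weakly consistent with $D_M$.*

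*Proof.* Let $S$, $r$ and $a$ be as above. If $r\geq0$, then $S$ meets $D_M(A)$ by Theorem 1. If $r<0$, then $a$ dominates every act in $A\setminus S$, so $S$ contains the non-empty set $D_M(A)$. Finally, $D^k_{mML}(A)$ is either $S$ or $D_M(A)$. ∎

**Corollary 2.** *For $k=1$, both rules are strongly consistent with $D_M$.*

*Proof.* The singleton $S_1^*(A)$ meets $D_M(A)$ and is therefore contained in it. The set $D^1_{mML}(A)$ is either this singleton or $D_M(A)$. ∎

## 4 Discussion and conclusion

The proof in [1,2] has four ingredients:

1. Monotonicity of $mML$ allows the optimal set to be taken with exactly $k$ elements.
2. The reasoning behind Algorithm 1 of [1] identifies $r$ as the minimum, over $b\in A$, of the $k$th largest of the values $\overline{\mathbb{E}}(c-b)$ with $c\neq b$.
3. For each $b$, the set $\{c\in A:\overline{\mathbb{E}}(c-b)\geq r\}$ therefore has at least $k$ elements. By counting, it contains either $a$ or an act outside $S$.
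4. These two cases are treated separately, the second through the inequality $\overline{\mathbb{E}}(c-b)\leq\overline{\mathbb{E}}(c-a)+\overline{\mathbb{E}}(a-b)$.

Our proof keeps only this last inequality, in the pointwise form (2). It needs no algorithm, no formula for the optimal value and no counting argument. Optimality is used once, to compare $S$ with one explicit set $T$.

This also shows how little the theorem requires. Closedness and convexity of $\mathcal{P}$ play no role, and global optimality can be relaxed. For any non-empty $S\subseteq A$ with $mML(S,A)\geq0$, and with $a$, $b$ and $T$ as in the proof, (2) gives

$$\underline{\mathbb{E}}(b-a)\leq mML(S,A)-mML(T,A).$$

Thus $a$ is maximal as soon as no single replacement of $a$ improves $S$. Likewise, if $|S|\leq k$ and the regret of $S$ is within $\delta$ of the optimum, then no act in $A$ dominates $a$ by a margin greater than $\delta$. These guarantees may be useful in the large combinatorial problems mentioned in [1], where an exact optimum can be out of reach.

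## References

1. Nakharutai, N., Destercke, S., Troffaes, M.C.M.: Decision making under severe uncertainty on a budget. In: Dupin de Saint-Cyr, F., Öztürk-Escoffier, M., Potyka, N. (eds.) Scalable Uncertainty Management (SUM 2022). Springer (2022). https://doi.org/10.1007/978-3-031-18843-5_13
2. Nakharutai, N., Destercke, S., Troffaes, M.C.M.: Regret-based budgeted decision rules under severe uncertainty. Information Sciences **665**, 120361 (2024). Theorem numbering follows arXiv:2403.02960
3. Toffano, F., Wilson, N.: Minimality and comparison of sets of multi-attribute vectors. Autonomous Agents and Multi-Agent Systems **36** (2022)
4. Troffaes, M.C.M.: Decision making under uncertainty using imprecise probabilities. International Journal of Approximate Reasoning **45**, 17–29 (2007)
5. Viappiani, P., Boutilier, C.: On the equivalence of optimal recommendation sets and myopically optimal query sets. Artificial Intelligence **286**, 103328 (2020)
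6. Walley, P.: Statistical Reasoning with Imprecise Probabilities. Chapman and Hall (1991)
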